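# THE LOCAL BENCHMARK FOR CONVEX FUNCTIONS UNDER CORRELATED NOISE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cai and Low showed that, in white noise, a single estimator of the value of a convex function comes within a constant factor of the hardest two-point risk at every convex function. We determine how far this extends to known stationary Gaussian noise with Matérn covariance of smoothness $\nu$, observed continuously on $[-n,n]$, when the value at $0$ is estimated under squared error. The smallest possible factor is bounded if $\nu<1$. If $1\le\nu<2$ it is of order $n$, as for the raw observation at $0$, and no estimator is uniformly consistent over the convex functions whose benchmark is of parametric order. If $\nu\ge2$ the factor is $n^{(2\nu+1)/(8\nu-11)+o(1)}$.

*Key words and phrases:* Adaptive estimation, convex function, local modulus of continuity, lower bound, Matérn process, shape constrained inference.

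## 1. Introduction

For a linear functional on a convex parameter space in Gaussian noise, the minimax risk is determined up to a constant by the hardest two-point subproblem. See Donoho and Liu (1991) and Donoho (1994). Cai and Low (2015) found that much more is true for the value of a convex function in white noise. One of the two points can be fixed at the true function, and the resulting benchmark is attained at all functions simultaneously, without the logarithmic loss of Lepski (1990). Related local results are available for monotone least squares (Cator (2011)), for confidence intervals (Cai, Low, and Xia (2013)), and for the minimum and minimizer (Cai, Chen, and Zhu (2023)).

White noise is an idealization of noise with a short correlation length. Limit theory for shape constrained estimators at a fixed function extends to weakly dependent errors (Anevski and Hössjer (2006)), and one might expect the theorem of Cai and Low to do the same. We show that it can fail by a factor proportional to the effective sample size, for a fixed and known Gaussian process whose correlations decay exponentially.

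Local bounds are known to be unattainable in some other problems. Ritov and Bickel (1990) gave examples for semiparametric information bounds. The closest result we know is due to Compton and Valiant (2025), who found a polynomial gap from the two-point rate for the center of an unknown symmetric unimodal density. Their class of distributions is not convex. Here the parameter space and the functional are those of Cai and Low, only the covariance is changed, and the exponent of the gap is determined throughout the Matérn family.

### 1.1. Model and local benchmark

Let $n\ge2$ be an integer and let $F_c$ be the set of continuous convex functions on $[-n,n]$. We observe

$$Y(t)=f(t)+Z(t),\qquad -n\le t\le n,\tag{1.1}$$

where $f\in F_c$ and $Z$ is the centered stationary Gaussian process with continuous paths and

$$EZ(t)Z(0)=\frac1{2\pi}\int e^{it\xi}(1+\xi^2)^{-s}\,d\xi,\qquad s=\nu+\tfrac12,\quad \nu>0 .$$

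This is the Matérn family (Stein (1999)), and $\nu=1/2$ is the Ornstein–Uhlenbeck process. The covariance integrates to one, so $\sqrt{2n}\int_0^xZ(2ny)\,dy$ converges in finite dimensional distributions to Brownian motion. Thus, for every $\nu$, (1.1) is a rescaled version of the white noise model on $[-1/2,1/2]$ in which the noise has correlation length of order $1/n$.

Write $R(\hat T,f)=E_f(\hat T-f(0))^2$. The benchmark of Cai and Low, and the smallest factor within which it can be attained, are

$$R_n(f)=\sup_{g\in F_c}\inf_{\hat T}\max\{R(\hat T,f),R(\hat T,g)\},\qquad
\Lambda_n(\nu)=\inf_{\hat T}\sup_{f\in F_c}\frac{R(\hat T,f)}{R_n(f)} .$$

Unless otherwise indicated, $c$ and $C$ are positive constants that depend only on $\nu$ and may change from line to line.

### 1.2. Main result

**Theorem 1.** *In the model (1.1) the following hold.*

1. *If $0<\nu<1$, then $\Lambda_n(\nu)\le C$ for all $n\ge2$.*
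2. *If $1\le\nu<2$, then $cn\le\Lambda_n(\nu)\le Cn$ for all $n\ge2$.*
3. *If $\nu\ge2$ and $\gamma=(2\nu+1)/(8\nu-11)$, then for every $\epsilon>0$ and all large $n$,*
$$c\,n^{\gamma}(\log n)^{-(2\nu+1)}\le\Lambda_n(\nu)\le C_{\nu,\epsilon}\,n^{\gamma+\epsilon}.$$

In particular, the factor is bounded if and only if $\nu<1$. For the common choices $\nu=1/2$, $3/2$ and $5/2$ it is $O(1)$, of order $n$, and $n^{2/3+o(1)}$ respectively. As $\nu\to\infty$ the exponent decreases to $1/4$.

### 1.3. Organization of the paper

Section 2 relates the benchmark to a local modulus. Lower bounds are stated in Section 3 and estimators are given in Section 4. Together these results yield Theorem 1. Section 5 discusses its scope, and Section 6 contains the proofs.

## 2. The Benchmark under Correlated Noise

For functions on $\mathbb R$ put $\|u\|_{H^a}^2=(2\pi)^{-1}\int|\hat u(\xi)|^2(1+\xi^2)^a\,d\xi$. The Cameron–Martin space $\mathcal H$ of (1.1) consists of the restrictions to $[-n,n]$ of functions in $H^s$, normed by the smallest norm of an extension. Let $P_f$ be the law of $Y$. By the Cameron–Martin theorem (Bogachev (1998)), $P_{f+u}$ and $P_f$ are singular if $u\notin\mathcal H$. Otherwise their likelihood ratio is $\exp\{\langle u,Y-f\rangle_{\mathcal H}-\|u\|_{\mathcal H}^2/2\}$, and their total variation distance is

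$$\mathrm{TV}(P_f,P_{f+u})=2\Phi(\|u\|_{\mathcal H}/2)-1\le\|u\|_{\mathcal H}/2.\tag{2.1}$$

We also use the elementary bounds

$$\mathrm{Var}\int wZ\le\|w\|_2^2,\qquad \|\psi(\cdot/h)\|_{H^s}\le\sqrt h\,\|\psi\|_{H^s}\quad(h\ge1).\tag{2.2}$$

Call $u$ *admissible* for $f$ if $\|u\|_{H^s}\le1$ and $f+u$ is convex on $[-n,n]$. The local modulus $\omega(f)$ is the supremum of $|u(0)|$ over admissible $u$. Since $F_c$ is convex,

$$|u(0)|\le\omega(f)\max(1,\|u\|_{H^s})\qquad\text{if } u\in H^s,\ f+u\in F_c.\tag{2.3}$$

**Proposition 1.** *For all $f\in F_c$, $\ \omega^2(f)/7\le R_n(f)\le\omega^2(f)$ and $cn^{-1/2}\le\omega(f)\le C$.*

The estimator $Y(0)$ has constant risk. Hence $\Lambda_n(\nu)\le Cn$ for every $\nu$, which gives the upper bounds in Theorem 1 for $1\le\nu\le2$.

Two devices are used to bound the modulus. Lower bounds come from the tent $\tau_h(t)=(2h-|t|)_+$, whose second derivative consists of a mass $-2$ at $0$ and unit masses at $\pm2h$.

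For upper bounds, fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and has support in $(-1,1)$. Let $g^\pm(x)=(1\mp|x|/2)\chi(x)$. The second derivative of $g^\pm$ is a mass $\mp1$ at $0$ plus a smooth function $k^\pm$. Put

$$G_h^\pm(t)=hg^\pm(t/h)\ge0,\qquad A_h^\pm u=\frac1h\int k^\pm(t/h)u(t)\,dt .$$

Integration by parts gives

$$\pm u(0)=A_h^\pm u-\int G_h^\pm u'',\tag{2.4}$$

where $\int Gu''$ is read as $-\int G'u'$ when $u$ is only in $H^1$. Since $|A_n^\pm u|\le Cn^{-1/2}\|u\|_2$, we obtain for $\nu\ge1$ that

$$\int G_n^\pm u''\ge-\beta\ \text{ for both signs and all admissible }u\quad\Longrightarrow\quad\omega(f)\le Cn^{-1/2}+\beta.\tag{2.5}$$

**Example 1.** Let $f(t)=|t|$. If $\nu<1$ then $\tau_1\in H^s$ and $f+\tau_1$ is convex, so $R_n(f)\asymp1$. If $\nu\ge1$, the derivative of a function in $H^s$ cannot jump. Every admissible $u$ is then convex on $[-n,n]$, and (2.5) gives $R_n(f)\asymp1/n$. So when $\nu\geq1$ no single alternative can exploit the curvature at the kink.

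## 3. Lower Bounds

By Proposition 1, $1/n$ is the smallest possible order of the benchmark. The next two results concern functions at which the benchmark is of this order, or nearly so.

**Theorem 2.** *Let $1\le\nu<2$. There are constants $c,C>0$ such that for all $n\ge2$,*

$$\inf_{\hat T}\ \sup\{R(\hat T,f):f\in F_c,\ R_n(f)\le C/n\}\ge c .$$

**Theorem 3.** *Let $\nu\ge2$. There are constants $c,C>0$ such that for all large $n$,*

$$\inf_{\hat T}\ \sup\{R(\hat T,f):f\in F_c,\ R_n(f)\le C(\log n)^{2\nu-2}/n\}\ge c\,n^{\gamma-1}(\log n)^{-3}.$$

These imply the lower bounds in Theorem 1. Both proofs use functions that are affine on many short intervals. These intervals make the benchmark small, but the data do not reveal where they are.

For $\nu\le3/2$ we move the curvature of a smooth function onto a fine comb of small capacity. The scaling is the critical one from homogenization theory (Cioranescu and Murat (1982)), and a mixture of such functions is handled by the second moment method (Ingster and Suslina (2003)). Compton and Valiant (2025) likewise use a mixture of step densities to imitate a triangular one.

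For $\nu>3/2$ we hide the affine pieces by moment matching, a technique from Lepski, Nemirovski, and Spokoiny (1999). The one-sided Chebyshev priors are of the kind used by Juditsky and Nemirovski (2002) and Carpentier et al. (2021).

## 4. Analysis of Two Estimation Procedures

### 4.1. Rough noise

For $j\ge0$ let $h_j=n2^{-j-1}$, let $\delta_j$ be the average of $Y$ over $[-h_j,h_j]$, and let $T_j=\delta_j-\delta_{j+1}$. Lemma 2 of Cai and Low (2015) states that for convex $f$,

$$0\le ET_{j+1}\le ET_j/2.\tag{4.1}$$

The analysis of their stopping rule uses independence of the $T_j$, which is not available here. We instead impose (4.1) on the observed differences and subtract the resulting estimate of the bias:

$$t_j=\min_{0\le i\le j}2^{i-j}(T_i)_+,\qquad \hat T_1=\delta_0-\sum_{j\ge0}t_j .$$

This estimator does not depend on $\nu$ or on the noise level.

**Theorem 4.** *If $0<\nu<1$, then $R(\hat T_1,f)\le CR_n(f)$ for all $f\in F_c$ and $n\ge2$.*

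### 4.2. Smooth noise

Let $\nu>2$ and fix a non-integer $b\in(0,\nu-2)$. In this subsection and its proofs, constants may also depend on $b$. Set

$$r=s-2=\nu-\frac32,\qquad p=\frac{3b}{5r-b}\in\Big(0,\frac34\Big).$$

Let $\|v\|_{C^{2+b}}$ be the Hölder norm on $[-n,n]$, including the sup norms of all lower derivatives, with the Hölder quotient taken over pairs at distance at most one. Define

$$N(v)=\|v\|_{C^{2+b}}+\max_{h=1,\dots,n}\ \max_\pm\sqrt h\,|A_h^\pm v| .$$

In the spirit of Davies and Kovac (2001), we fit a convex function whose residual resembles noise. Let $\hat k$ be the least positive integer such that $N(Y-g)\le\hat k$ for some $g\in F_c$, and let $\hat T_2$ be the largest value of $g(0)$ among these $g$.

The error $g-f$ is only as smooth as the noise, and need not lie in $\mathcal H$. The main step is to convert it into an admissible perturbation.

**Proposition 2.** *If $f$ and $f+u$ belong to $F_c$ and $N(u)\le1$, then $|u(0)|\le C\omega(f)^p$.*

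**Theorem 5.** *If $\nu>2$, then for all $f\in F_c$ and $n\ge2$,*

$$R(\hat T_2,f)\le C(\log n)R_n(f)^p\le Cn^{1-p}(\log n)R_n(f).$$

As $b\uparrow\nu-2$ we have $p\to6(\nu-2)/(8\nu-11)=1-\gamma$. This gives the remaining upper bound in Theorem 1.

## 5. Discussion

The two transitions have different causes. At $\nu=1$ the tent leaves the Cameron–Martin space, so the benchmark ignores sufficiently concentrated curvature. Beyond $\nu=2$ the noise has a continuous second derivative. This limits how much curvature can be hidden, and the exponent falls.

The lower bounds persist when $Y$ is observed on the grid $2^{-M}\mathbb Z\cap[-n,n]$, with the benchmark computed for that experiment, provided $M$ is large enough depending on $n$. To see this, let $\omega_M(f)$ be the modulus when convexity is required only on the grid. Weak compactness of the unit ball of $H^s$ gives $\omega_M(f)\downarrow\omega(f)$. Our priors have finite support, Proposition 1 holds with the same proof, and discarding data cannot reduce the minimax risk. We make no such claim for a fixed mesh.

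The unfavorable functions depend on $n$, as the uniform formulation of Cai and Low allows. For $\nu\ge2$ we have determined the exponent of $\Lambda_n(\nu)$ but not its subpolynomial factor.

## 6. Proofs

### 6.1. Preparatory technical results

For a prior $\pi$ write $P_\pi=\int P_f\,\pi(df)$.

**Lemma 1.** *Let $\theta>0$ and $\mathcal E\subset F_c$. For $j=0,1$ let $\pi_j$ be a finitely supported prior on $\{f\in F_c:f(0)=j\theta\}$ with $\pi_j(\mathcal E)\ge7/8$. If $\mathrm{TV}(P_{\pi_0},P_{\pi_1})\le1/2$, then $\sup_{\mathcal E}R(\hat T,f)\ge\theta^2/32$ for every $\hat T$.*

*Proof.* The probabilities of $|\hat T-f(0)|\ge\theta/2$ under the two priors sum to at least $1/2$. After intersecting with $\{f\in\mathcal E\}$ they sum to at least $1/4$. So the probability is at least $1/8$ for some $f\in\mathcal E$. ∎

The next lemma collects standard facts about Sobolev norms.

**Lemma 2.**

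(a) *Let $0\le a\le d$, with $d$ an integer. Let $\varphi_i$ be finitely many smooth functions supported in non-overlapping intervals of lengths $\ell_i\le1$, with $\|\varphi_i^{(l)}\|_\infty\le\ell_i^{-l}$ for $0\le l\le d$. Then $\|\sum x_i\varphi_i\|_{H^a}^2\le C_d\sum x_i^2\ell_i^{1-2a}$.*

(b) *Let $a>0$. For non-overlapping intervals $B$ of common length $\ell$,*
$$\sum_B\ \inf_{\deg q<\lceil a\rceil}\|w-q\|_{L^2(B)}^2\le C_a\ell^{2a}\|w\|_{H^a}^2 .$$

(c) *Let $\phi\in C_c^\infty(\mathbb R)$, $a\in\mathbb R$ and $k\ge1$. If $\zeta$ is smooth and $1$-periodic, with Fourier coefficients $\hat\zeta(j)$, then*
$$\|\phi\,\zeta(k\cdot)\|_{H^a}^2\le C_{\phi,a}\sum_j|\hat\zeta(j)|^2(1+k|j|)^{2a}.$$

*Proof.* (a) The cases $a=0$ and $a=d$ follow from disjointness of the supports. The others follow by interpolation of weighted $L^2$ spaces (Bergh and Löfström (1976), Section 5.4).

(b) Write $w=w_1+w_2$, where $w_1$ carries the frequencies $|\xi|\le1/\ell$, and let $d=\lceil a\rceil$. Both $\|w_2\|_2$ and $\ell^d\|w_1^{(d)}\|_2$ are at most $\ell^a\|w\|_{H^a}$. On each $B$ take $q$ to be a Taylor polynomial of $w_1$.

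(c) The Fourier transform of $\phi\,\zeta(k\cdot)$ is $\sum_j\hat\zeta(j)\hat\phi(\xi-2\pi kj)$. By Cauchy–Schwarz its squared modulus is at most $C_\phi\sum_j|\hat\zeta(j)|^2|\hat\phi(\xi-2\pi kj)|$. Integrate against $(1+\xi^2)^a$ and use the rapid decay of $\hat\phi$. ∎

**Lemma 3.** *Let $0\le a\le1/2$, $0<\eta\le1/2$ and $k\ge1$. There are smooth $1$-periodic functions $\beta_k\ge0$ and $0\le\zeta_k\le1$ such that $\beta_k$ has mean one, $\zeta_k=1$ on a neighborhood of the support of $\beta_k$, and*

$$\sum_j|\hat\zeta_k(j)|^2(1+k|j|)^{2a}\le C_a\eta,\qquad\sum_j|\hat\beta_k(j)|^2(1+k|j|)^{-2a}\le C_a/\eta .$$

*Proof.* We define the functions on $[-1/2,1/2]$. For a number $\rho\le1/2$ chosen below, take $\beta_k(x)$ proportional to $\chi(4x/\rho)$. Then $|\hat\beta_k(j)|\le C(1+\rho|j|)^{-2}$.

If $a<1/2$, choose $\rho$ by $k^{2a}\rho^{1-2a}=\eta$, so that $\rho\le\eta$, and let $\zeta_k(x)=\chi(x/\rho)$. Then $|\hat\zeta_k(j)|\le C\rho(1+\rho|j|)^{-2}$. The two sums are at most $C(\rho^2+k^{2a}\rho^{1-2a})$ and $1+C_ak^{-2a}\rho^{2a-1}$.

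If $a=1/2$, let $L=\lceil k/\eta\rceil$, $\rho=2^{-L}$ and $\zeta_k(x)=L^{-1}\sum_{l=1}^L\chi(2^lx)$. Then $|\hat\zeta_k(0)|\le C/L$, and for $j\ne0$,

$$|\hat\zeta_k(j)|\le\frac CL\sum_{l=1}^L\frac{2^{-l}}{(1+2^{-l}|j|)^2}\le\frac C{L|j|}\min\Big(1,\frac{2^L}{|j|}\Big).$$

The two sums are at most $Ck/L$ and $1+CL/k$. ∎

**Lemma 4.** *For each integer $K\ge1$ there are finitely supported random variables $X_0,X_1$ with $j\le X_j\le1+K^2$ and $P(X_j=j)\ge2/5$ that have the following property. If $\varepsilon$ is an independent standard normal variable and $0<\kappa\le K^{-3/2}/8$, then the laws of $\kappa X_0+\varepsilon$ and $\kappa X_1+\varepsilon$ are within $2^{-K}$ in total variation.*

*Proof.* Let $x_i=1+K^2(1-\cos(i\pi/K))/2$ for $0\le i\le K$. Lagrange interpolation gives numbers $l_i$ with $q(0)=\sum l_iq(x_i)$ whenever $\deg q\le K$. They sum to one, $l_i$ has sign $(-1)^i$, and $l_0=\prod_{i\ge1}x_i/(x_i-1)\ge1$.

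The Chebyshev polynomial of degree $K$, evaluated at $1-2(x-1)/K^2$, equals $(-1)^i$ at $x=x_i$. Hence

$$\sum|l_i|=\cosh\big(K\,\mathrm{arccosh}(1+2/K^2)\big)\le\cosh2<4,$$

and $S=\sum(l_i)_+<5/2$. Let $X_1$ have mass $(l_i)_+/S$ at $x_i$. Let $X_0$ have mass $1/S$ at $0$ and mass $(l_i)_-/S$ at $x_i$. Their first $K$ moments agree, and $\kappa X_j\le\sqrt K/4$.

Expand the two normal mixtures in Hermite polynomials. The polynomial of degree $k$ has $L^1$ norm at most $\sqrt{k!}$ under the standard normal law. Since $k!\ge(k/e)^k$, the distance is at most $\sum_{k>K}(\sqrt K/4)^k/\sqrt{k!}\le2^{-K}$. ∎

The last lemma is a positive quadrature rule, obtained by a norming set argument as in Mhaskar, Narcowich, and Ward (2001).

**Lemma 5.** *For each $d$ there is a power of two $Q$ with the following property. Split an interval $B$ into $Q$ equal intervals $B_j$, and let $\lambda_j(q)$ be the average of $q$ over a given subinterval of $B_j$. If $1/2\le G\le2$ on $B$, there are $c_j\in[0,3|B|/Q]$ such that $\int_BGq=\sum_jc_j\lambda_j(q)$ for all polynomials $q$ of degree at most $d$.*

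*Proof.* Let $\|q\|$ be the sup norm on $B$. The oscillation of $q$ on $B_j$ is at most $C_d\|q\|/Q$, and $\|q\|\le C_d|B|^{-1}\int_B|q|$. For large $Q$ it follows that $\|q\|\le C_dQ^{-1}\sum|\lambda_j(q)|$. With $c_j^0=\int_{B_j}G$ we get

$$\Big|\int_BGq-\sum_jc_j^0\lambda_j(q)\Big|\le\frac{C_d|B|}Q\|q\|\le\frac{C_d|B|}{Q^2}\sum_j|\lambda_j(q)| .$$

By the Hahn–Banach theorem the difference on the left equals $\sum c_j'\lambda_j(q)$, with $|c_j'|\le C_d|B|/Q^2$. Take $c_j=c_j^0+c_j'$ and $Q\ge2C_d$. ∎

### 6.2. Proof of the propositions

#### 6.2.1. Proof of Proposition 1

If $u$ is admissible, (2.1) gives $\int\min(dP_f,dP_{f+u})\ge2\Phi(-1/2)>0.6$. The squared errors at $f$ and $f+u$ sum to at least $u(0)^2/2$. So the larger of the two risks is at least $0.15\,u(0)^2\ge u(0)^2/7$.

Conversely, let $g=f+u\in F_c$. If $u\notin\mathcal H$, the two-point risk is zero. If $\|u\|_{\mathcal H}\le1$, the constant estimator $f(0)$ has risk at most $\omega^2(f)$ at both points. Otherwise the estimator $f(0)+u(0)\langle u,Y-f\rangle_{\mathcal H}/\|u\|_{\mathcal H}^2$ has risk $u(0)^2/\|u\|_{\mathcal H}^2\le\omega^2(f)$ at both points, by (2.3).

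Finally, $|u(0)|\le C\|u\|_{H^s}$ because $s>1/2$, and $cn^{-1/2}\chi(t/2n)$ is admissible by (2.2). ∎

#### 6.2.2. Proof of Proposition 2

Let $\theta=|u(0)|$, which we may assume lies in $(0,1]$, and let $h=\lceil4/\theta^2\rceil\le5/\theta^2$. If $h>n$, Proposition 1 gives $\theta\le C\omega(f)\le C\omega(f)^p$. Assume therefore that $h\le n$.

Choose the sign for which $\pm u(0)=\theta$, and set $W(t)=-g^\pm(t/h)u''(t)$. Since $|A_h^\pm u|\le h^{-1/2}\le\theta/2$, (2.4) gives

$$\int_{-h}^hW\ge\frac\theta{2h}\ge\frac{\theta^3}{10}.\tag{6.1}$$

On each interval $[i,i+1]\subset[-h,h]$ the $C^b$ norm of $W$ is bounded by a constant. The measures $f''$ and $f''+u''$ are nonnegative, so

$$f''\ge(u'')_-\,dt\ge\tfrac23W_+\,dt.\tag{6.2}$$

*Step 1: locating curvature.* Choose $C_0$ so that $|W|\le C_0$ and so that, on each dyadic interval $I\subset[-h,h]$ of length at most one, $W$ is within $C_0|I|^b$ of a polynomial $q_I$ of degree at most $\lfloor b\rfloor$. Call such an interval *heavy* if

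$$\int_IW\ge(2C_0+2)|I|^{1+b}.$$

No interval of length one is heavy.

If $I$ is heavy, the polynomial $q=q_I-(C_0+1)|I|^b$ has positive integral over $I$. Hence $\int_Iq_+\ge\frac12\int_I|q|\ge c|I|\sup_I|q|$. The set $\{q>0\}\cap I$ thus has measure at least $c|I|$, and it has at most $\lfloor b\rfloor+1$ components. Therefore $I$ contains an interval of length $c|I|$ on which $W\ge|I|^b$.

Consider the maximal intervals among the dyadic parents of heavy intervals. They do not overlap. None is heavy, since otherwise its own parent would contradict maximality. By continuity every point where $W>0$ lies in a heavy interval, so $W\le0$ outside their union.

By (6.1) we can therefore select finitely many of these maximal intervals, with lengths $\ell_i\le1$, such that

$$\sum\ell_i^{1+b}\ge c\theta^3,\qquad\sum\ell_i\le2h\le10/\theta^2 .$$

By (6.2), the $i$th one contains an interval $E_i$ of length $c\ell_i$ on which $f''\ge c\ell_i^b\,dt$. Put $S^2=\sum\ell_i^{1+2r}$. Hölder's inequality gives $\sum\ell_i^{1+b}\le(\sum\ell_i)^{1-b/(2r)}S^{b/r}$, and so

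$$S\ge c\,\theta^{5r/b-1}=c\,\theta^{3/p}.\tag{6.3}$$

*Step 2: building the alternative.* Let $\chi_i$ be $\chi$ transported affinely from $[-1,1]$ to $E_i$, and set

$$\rho=c_1S^{-1}\sum_i\ell_i^{2r}\chi_i .$$

Since $S\ge\ell_i^{r+1/2}$ and $r-1/2>b$, we have $S^{-1}\ell_i^{2r}\le\ell_i^b$. Thus $2\rho\,dt\le f''$ if $c_1$ is small. Lemma 2(a) gives $\|\rho\|_{H^r}^2\le CS^{-2}\sum\ell_i^{1+2r}=C$. Also $\int\rho\ge cS$.

By (6.3), after multiplying $\rho$ by a factor at most one we may assume that $\int\rho=\alpha:=c_2\theta^{3/p}$, where $c_2\le5^{-3/2}$. Then $\bar h:=\alpha^{-2/3}\ge5\theta^{-2}\ge h$. Let $v=\rho*\tau_{\bar h}$. Since

$$v''=\rho(\cdot-2\bar h)+\rho(\cdot+2\bar h)-2\rho,$$

the function $f+v$ is convex. Moreover

$$\|v\|_{H^s}\le C(\|v\|_2+\|v''\|_{H^r})\le C(\alpha\bar h^{3/2}+\|\rho\|_{H^r})\le C,$$

and $v(0)\ge\alpha\bar h=\alpha^{1/3}$. Now (2.3) gives $\omega(f)\ge c\theta^{1/p}$. ∎

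### 6.3. Proof of Theorem 2 for $1\le\nu\le3/2$

Fix $n$ and let $a=2-s\in[0,1/2]$. Put $\theta=1/(2\|\chi\|_{H^s})$. Choose a smooth $f^0$ with $f^0(0)=0$ whose second derivative is a large multiple of $\chi(t/2)$, so that $f^1=f^0+\theta\chi$ is also convex. By (2.1), $\mathrm{TV}(P_{f^0},P_{f^1})\le1/4$.

Let $f$ be either $f^0$ or $f^1$. By Lemma 1 it suffices to find a finitely supported prior $\pi$ on $\{g\in F_c:g(0)=f(0),\ R_n(g)\le C/n\}$ with $\mathrm{TV}(P_\pi,P_f)\le1/8$.

Take $\beta_k,\zeta_k$ from Lemma 3, with $\eta$ chosen below. For $k=1,2,\dots$ define convex functions $f_k$ by

$$f_k''(t)=f''(t)\beta_k(kt),\qquad f_k(0)=f(0),\qquad f_k'(0)=f'(0).$$

Write $\phi(t)=\chi(t/2n)$. Constants $C_n$ may depend on $n$, but not on $k$ or $\eta$.

*The benchmark.* Let $z=\phi\,\zeta_k(k\cdot)$ and $G=G_n^\pm$. Lemmas 2(c) and 3 give $\|z\|_{H^a}\le C_n\sqrt\eta$. Multiplication by the bounded Lipschitz function $G$ is bounded on $L^2$ and on $H^1$, hence on $H^a$. So $\|Gz\|_{H^a}\le C_n\sqrt\eta$.

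The function $G(1-z)$ is nonnegative and Lipschitz, with compact support in $(-n,n)\setminus\mathrm{supp}f_k''$. If $u$ is admissible for $f_k$, then $u''\ge0$ on that open set. Therefore

$$\int Gu''\ge\int Gz\,u''\ge-\|Gz\|_{H^a}\|u\|_{H^s}\ge-C_n\sqrt\eta .$$

Fix $\eta$ so that $C_n\sqrt\eta\le n^{-1/2}$. By (2.5) and Proposition 1, $R_n(f_k)\le C/n$ for every $k$, with $C$ independent of $n$.

*The mixture.* Let $v_k=f_k-f$. Since $\beta_k$ is nonnegative with mean one, $|\int_0^t(\beta_k(kx)-1)\,dx|\le1/k$. Integration by parts gives $|v_k'|\le C/k$ and $|v_k(t)|\le C|t|/k$. As $\phi=1$ on the support of $v_k''$, both $\phi v_k$ and $(\phi v_k)''-v_k''$ tend to zero in $L^2$.

By Lemmas 2(c) and 3, $v_k''$ is bounded in $H^{-a}$. Since $\|w\|_{H^s}\le\|w\|_2+\|w''\|_{H^{-a}}$, the norms $\|\phi v_k\|_{H^s}$ are bounded by some $M$ independent of $k$. It follows that $\phi v_k\to0$ weakly in $H^s$, and hence $v_k\to0$ weakly in $\mathcal H$.

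For any $m$ we can thus choose $k_1<\dots<k_m$ successively so that $|\langle v_{k_i},v_{k_j}\rangle_{\mathcal H}|\le1/m$ for $i\ne j$. Let $\pi$ be the law of $f_{k_i}$ for a uniformly chosen index $i$. The chi-square distance of $P_\pi$ from $P_f$ is

$$\frac1{m^2}\sum_{i,j}\exp\langle v_{k_i},v_{k_j}\rangle_{\mathcal H}-1\le\frac{e^{M^2}}m+e^{1/m}-1 .$$

For large $m$ this gives $\mathrm{TV}(P_\pi,P_f)\le1/8$. ∎

### 6.4. Proof of Theorem 2 for $3/2<\nu<2$, and of Theorem 3

Let $r=\nu-3/2>0$, and take $Q$ from Lemma 5 with $d=\lceil r\rceil$. The construction has parameters $h\in[1,n/2]$, $\theta>0$ and a power of two $m$. Put $\Delta=2h/m$ and $K=\log_2(4m)$, and let $L$ be the power of two in $[2K,4K)$. We require $\Delta\le1$ and $m\ge\max(16,QL)$.

*The priors.* Let $\psi$ be the convolution of $\chi(8\cdot)$ with $(1/2-|\cdot|)_+$, normalized so that $\psi(0)=1$. It is smooth and supported in $(-1,1)$, and the sets $\{\psi''>0\}$ and $\{\psi''<0\}$ are at distance at least $1/4$. Put $u_*(t)=\theta\psi(t/h)$.

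Split $[-h,h]$ into $m$ cells of length $\Delta$, with centers $x_i$ and middle halves $J_i$. The function $u_*''$ does not change sign within a cell. Define

$$\varphi_i(t)=\chi\big(2(t-x_i)/\Delta\big)\,\{u_*(t)-u_*(x_i)-u_*'(x_i)(t-x_i)\}.$$

Then $\varphi_i$ is supported inside the $i$th cell, $\varphi_i(0)=0$, and $\varphi_i''=u_*''$ on $J_i$. Also $\|\varphi_i^{(l)}\|_\infty\le C_l\theta h^{-2}\Delta^{2-l}$. By Lemma 2(a),

$$\Big\|\sum_i y_i\varphi_i\Big\|_{H^s}\le\kappa\Big(\sum_iy_i^2\Big)^{1/2},\qquad\kappa=C_1\theta h^{-2}\Delta^{2-\nu}.\tag{6.4}$$

Let $f_*$ satisfy $f_*(0)=f_*'(0)=0$, with $f_*''=M$ on $[-h,h]\setminus\bigcup J_i$ and $f_*''=0$ elsewhere. For $j=0,1$ let $\pi_j$ be the law of

$$f=f_*+ju_*+\sum_i\xi_i\varphi_i ,$$

where the $\xi_i$ are independent. With $X_0,X_1$ as in Lemma 4, $\xi_i$ is distributed as $-X_j$ if $u_*''\le0$ on the $i$th cell, and as $X_{1-j}-1$ otherwise.

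In both cases $f''=(\xi_i+j)u_*''\ge0$ on $J_i$. For $M$ large enough, $f''\ge0$ elsewhere as well. Thus $f\in F_c$ and $f(0)=j\theta$. Call a cell *flat* if $\xi_i+j=0$, in which case $f''=0$ on $J_i$. Cells are flat independently, each with probability at least $2/5$.

*The distance.* Suppose that

$$\theta\sqrt h\,\|\psi\|_{H^s}\le1/2,\qquad\kappa\le K^{-3/2}/8.\tag{6.5}$$

By (2.1) and (2.2), deleting the term $u_*$ changes $P_{\pi_1}$ by at most $1/4$ in total variation.

For the family $f_*+\sum\xi_i\varphi_i$, the vector $(\langle\varphi_i,Y-f_*\rangle_{\mathcal H})_i$ is sufficient. Its law is $N(\Gamma\xi,\Gamma)$, where the Gram matrix satisfies $\Gamma\preceq\kappa^2I$ by (6.4). This law can be generated from $V\sim N(\kappa\xi,I)$ by adding an independent $N(0,\Gamma-\kappa^{-2}\Gamma^2)$ vector to $\kappa^{-1}\Gamma V$. Applying Lemma 4 to each coordinate of $V$ gives

$$\mathrm{TV}(P_{\pi_0},P_{\pi_1})\le1/4+m2^{-K}=1/2 .$$

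*The benchmark.* Group the cells into runs of $L$ consecutive cells. Group the runs into blocks of $Q$ consecutive runs, so that a block has length $\ell=QL\Delta$. Under either prior, every run contains a flat cell with probability at least $1-(m/L)(3/5)^L\ge7/8$.

Fix such an $f$ and an admissible $u$. Put $w=u''$, so that $\|w\|_{H^r}\le1$. Then $w\ge0$ almost everywhere on $\{h<|t|<n\}$ and on the middle halves of the flat cells. Let $G=G_n^\pm/n$, which lies in $[3/4,5/4]$ on $[-h,h]$.

On a block $B$ apply Lemma 5, with each $\lambda_j$ the average over the middle half of a flat cell. Since $c_j\lambda_j(w)\ge0$, for every polynomial $q$ of degree at most $d$,

$$\int_BGw\ge\int_BG(w-q)-\sum_jc_j\lambda_j(w-q)\ge-C\ell\Delta^{-1/2}\|w-q\|_{L^2(B)} .$$

Sum over the $2h/\ell$ blocks, using Cauchy–Schwarz and Lemma 2(b). The region $|t|>h$ contributes a nonnegative amount, so $\int Gw\ge-C(h\ell/\Delta)^{1/2}\ell^r$. By (2.5) and Proposition 1,

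$$R_n(f)\le\frac Cn\big(1+n^3h\,\Delta^{2\nu-3}K^{2\nu-2}\big).\tag{6.6}$$

Under (6.5), Lemma 1 shows that the minimax risk over the functions satisfying (6.6) is at least $\theta^2/32$.

*Choice of parameters.* If $3/2<\nu<2$, take $h=1$ and $\theta=1/(2\|\psi\|_{H^s})$, and let $m\to\infty$ with $n$ fixed. Then $\kappa K^{3/2}\to0$ and $\Delta^{2\nu-3}K^{2\nu-2}\to0$. For large $m$, (6.5) holds and (6.6) gives $R_n(f)\le C/n$. This completes the proof of Theorem 2.

If $\nu\ge2$, take

$$h=n^{6(\nu-2)/(8\nu-11)}=n^{1-\gamma},$$

and choose $m$ so that $\Delta$ is within a factor of two of $n^{-15/(8\nu-11)}$. The requirements on $h$, $\Delta$ and $m$ hold for large $n$, and

$$K\asymp\log n,\qquad n^3h\Delta^{2\nu-3}\asymp1,\qquad h^{-5/2}\Delta^{2-\nu}\asymp1 .$$

Hence (6.5) holds with $\theta=ch^{-1/2}K^{-3/2}$, and (6.6) gives $R_n(f)\le C(\log n)^{2\nu-2}/n$. This proves Theorem 3. ∎

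### 6.5. Proof of Theorem 4

Let $d_j=ET_j$, and let $e_j$ be the standard deviation of $T_j$. For $\nu<1$ we have $E(Z(t)-Z(0))^2\le C|t|^{2\nu}$. Together with (2.2) this gives $e_j\le C\min(h_j^{-1/2},h_j^\nu)$.

By (4.1), $d_j=\min_{i\le j}2^{i-j}(d_i)_+$. Therefore

$$|t_j-d_j|\le\sum_{i\le j}2^{i-j}|T_i-d_i| .$$

Both $(t_j)$ and $(d_j)$ are nonnegative and decrease at least by half at each step. So for every $k$,

$$\Big|\sum_{j\ge k}(t_j-d_j)\Big|\le2\max(t_k,d_k)\le2d_k+2|t_k-d_k| .$$

Since $f(0)=E\delta_0-\sum_jd_j$, Minkowski's inequality yields

$$R(\hat T_1,f)^{1/2}\le(\mathrm{Var}\,\delta_0)^{1/2}+2d_k+4\sum_{i\le k}e_i\le2d_k+C\min(1,h_k^{-1/2}).\tag{6.7}$$

Letting $k\to\infty$ shows in particular that $R(\hat T_1,f)\le C$.

Now let $h=h_k\ge1$. Let $\mu$ be the restriction of the measure $f''$ to $(-h,h)$, and let $m$ be its mass. Convexity gives

$$d_k\le\frac{f(h)+f(-h)}2-f(0)\le\frac{mh}2 .$$

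We have $\hat\tau_h(\xi)=4\sin^2(h\xi)/\xi^2$. Since $s<3/2$, this gives $\|\tau_h\|_{H^s}\le Ch^{3/2}$.

If $m>0$, put $u=\min\{1/2,\,m^{-1}h^{-3/2}\}\,\tau_h*\mu$. Then $u''\ge-\mu$, so $f+u$ is convex. Also $\|u\|_{H^s}\le C$ and $u(0)\ge\min(mh/2,h^{-1/2})$. By (2.3),

$$\min(d_k,h_k^{-1/2})\le C_2\,\omega(f)\qquad\text{whenever }h_k\ge1.\tag{6.8}$$

This is trivially true also when $m=0$.

Let $k$ be the least index with $h_k^{-1/2}>C_2\omega(f)$. Then $h_k^{-1/2}\le C\omega(f)$, by minimality if $k\ge1$ and by Proposition 1 if $k=0$. If $h_k\ge1$, then (6.8) gives $d_k\le C_2\omega(f)$, and (6.7) gives $R(\hat T_1,f)\le C\omega^2(f)$. If $h_k<1$, then $\omega(f)\ge c$, and the same bound follows from $R(\hat T_1,f)\le C$. Proposition 1 completes the proof. ∎

### 6.6. Proof of Theorem 5

The spectral density has finite moments of all orders below $2\nu$. By Kolmogorov's criterion the paths of $Z$ are therefore locally in $C^{2+b}$. By Fernique's theorem (Bogachev (1998)) their norm on $[0,2]$ has a Gaussian tail. By (2.2), each $\sqrt hA_h^\pm Z$ is a centered normal variable with bounded variance. Stationarity and a union bound over $O(n)$ terms give $EN(Z)^2\le C\log n$.

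The sets $\{N\le k\}$ are compact in $C[-n,n]$, and $F_c$ is closed. For each $k$, the set of $Y$ admitting a fit $g$ with $N(Y-g)\le k$ is thus closed. On this set the maximum of $g(0)$ is attained and is upper semicontinuous in $Y$. Hence $\hat T_2$ is well defined and measurable.

Taking $g=f$ shows that $\hat k\le N(Z)+1$. The maximizing $g$ therefore satisfies $N(g-f)\le M:=2N(Z)+1$. Proposition 2, applied to $u=(g-f)/M$, gives $|\hat T_2-f(0)|\le CM\omega(f)^p$. Squaring and taking expectations,

$$R(\hat T_2,f)\le C(\log n)\,\omega(f)^{2p}.$$

Both inequalities of the theorem now follow from Proposition 1. ∎

## References

Anevski, D. and Hössjer, O. (2006). A general asymptotic scheme for inference under order restrictions. *Ann. Statist.* **34**, 1874-1930.

Bergh, J. and Löfström, J. (1976). *Interpolation Spaces: An Introduction.* Springer, Berlin.

Bogachev, V. I. (1998). *Gaussian Measures.* American Mathematical Society, Providence.

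Cai, T. T., Chen, R. and Zhu, Y. (2023). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. arXiv:2305.00164.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica* **25**, 423-456.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* **41**, 722-750.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* **49**, 272-294.

Cator, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* **17**, 714-735.

Cioranescu, D. and Murat, F. (1982). Un terme étrange venu d'ailleurs. In *Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar*, Vol. II. Pitman, Boston.

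Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29**, 1-65.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238-270.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence III. *Ann. Statist.* **19**, 668-701.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer, New York.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* **30**, 498-527.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454-466.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221-253.

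Mhaskar, H. N., Narcowich, F. J. and Ward, J. D. (2001). Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* **70**, 1113-1130.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**, 925-938.

Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging.* Springer, New York.
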